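# Exact on-line calibration extends to Markov chains but not to hidden Markov chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Under exchangeability, the errors of a randomised Confidence Machine run on-line are independent and have exactly the nominal probability. Vovk asked whether this property is attainable for a wider class of distributions, such as the stationary ones. We show that it is attainable for all stationary sequences that are Markov with respect to an observable finite state. No mixing assumption is needed, and the examples may lie in an arbitrary space. If the state chain is irreducible and aperiodic, our predictor is asymptotically equivalent, with probability at least $1-\eta$, to an oracle that knows the distribution. Here $\eta$ can be any positive number, and we prove that it cannot be zero. If the state is hidden, the result fails: with four hidden states, exact independence makes a predictor asymptotically useless even on noisy i.i.d. data.

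## 1 Introduction

Most finite-sample guarantees for prediction with confidence rest on exchangeability. A particularly strong one is due to Vovk [14]. When a randomised Transductive Confidence Machine (now called a smoothed conformal predictor) is run on-line at confidence level $1-\delta$, its errors are distributed exactly as independent Bernoulli trials with parameter $\delta$. On i.i.d. data this is compatible with asymptotically optimal predictions [15]. The first open problem in [14] asks for an analogue beyond exchangeability.

A predictor that ignores the data can have independent errors under every distribution. The real question is therefore when exact independence can be combined with useful predictions. The standard way of extending Vovk's theorem is to condition on a sufficient statistic [16, 17]. For Markov chains this meets an obstacle: the initial state and the transition counts determine the last state, which is what we are trying to predict.

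We overcome this obstacle for stationary chains and show where further extension fails.

| Errors exactly i.i.d. under | What can be achieved |
|---|---|
| i.i.d. distributions | oracle performance almost surely [15] |
| stationary chains with a visible state | oracle performance with probability $1-\eta$ (Theorem 1), but not almost surely (Theorem 2b) |
| binary chains with an arbitrary start | only errors that are independent of the label (Theorem 2a) |
| stationary chains with two hidden states | at best a constant gap from the oracle (Theorem 3a) |
| stationary chains with four hidden states | asymptotically, no gain over ignoring the data when labels are noisy (Theorem 3b) |

To our knowledge, Theorem 1 is the first result combining exactly independent errors with oracle performance for Markov labels with unknown transition probabilities. Proofs are in the Appendix.

## 2 Region predictors

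We observe *examples* $z_n=(x_n,y_n)$ in a measurable space $\mathbf Z=\mathbf X\times\mathbf Y$. A predictor has access to independent uniform random numbers $\tau_0,\tau_1,\ldots$, which are independent of the data. At trial $n$ it computes, for each label $y$, a number $p_n(y)\in[0,1]$. This number is a measurable function of $z_1,\ldots,z_{n-1},x_n,y$ and $\tau_0,\ldots,\tau_n$. We write

$$\Gamma_n:=\{y\mid p_n(y)>\delta\},\qquad p_n:=p_n(y_n),\qquad \mathrm{err}_n:=\mathbb I_{y_n\notin\Gamma_n}$$

for the *predictive region*, the *p-value* and the error indicator at level $\delta\in(0,1)$.

The predictor is *exactly valid* under a distribution $P$ in $\mathbf Z^\infty$ if $(p_1,p_2,\ldots)$ has the uniform distribution $U^\infty$ in $[0,1]^\infty$. It is *exactly valid at level $\delta$* if its errors are independent Bernoulli variables with parameter $\delta$. These are the conclusions of Corollary 3 and Theorem 2 of [14]. Our positive result establishes the first property. Our negative results assume only the second, for a single $\delta$, so they apply to all randomised region predictors.

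**Remark** The class of all stationary distributions is too large for an elementary reason. Repeat $z_1,\ldots,z_n$ periodically with a uniformly random phase. The resulting process is stationary and begins with $z_1,\ldots,z_n$ with probability at least $1/n$. Under exact validity, the distribution of the errors on this particular sequence is therefore at most $n$ times the Bernoulli distribution. Superadditivity of relative entropy and Pinsker's inequality give

$$\sum_{t\le n}\bigl(\mathbb P(\mathrm{err}_t=1\mid z_1,\ldots,z_t)-\delta\bigr)^2\le\tfrac12\ln n .$$

This argument needs arbitrarily long memory. It says nothing about the finite-state models studied below.

## 3 Visibly Markov distributions

Fix a finite set $S$ of size $k$ and a known measurable map $s:\mathbf Z\to S$. We call $s(z)$ the *state* of $z$. A distribution $P$ is *visibly Markov* if there are distributions $Q_a$ in $\mathbf Z$, $a\in S$, such that for $n\ge2$ the conditional distribution of $z_n$ given the past is $Q_{s(z_{n-1})}$. The states then form a Markov chain with transition matrix

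$$T(a,b):=Q_a\{z\mid s(z)=b\}.$$

Nothing is assumed about the $Q_a$. In particular, every i.i.d. distribution is stationary and visibly Markov. Another example is hand-written text in which the letters $y_n$ form a Markov chain and each image $x_n$ depends on the current and preceding letters. Chains of any fixed order are covered by including the preceding states in the object.

Fix also a measurable *learning algorithm* that turns a finite data sequence into a *strangeness function* $A:S\times\mathbf Z\to\mathbb R$. Suppose that $A$ is in use at trial $n$, and put $a:=s(z_{n-1})$ and $\alpha:=A(a,(x_n,y))$. An *oracle* that knows $P$ would output

$$p_n^*(y):=Q_a\{z\mid A(a,z)>\alpha\}+\tau_n\,Q_a\{z\mid A(a,z)=\alpha\}.$$

We say that a run of a predictor is *efficient* if

$$\frac1N\sum_{n=2}^N\ \sup_y\,|p_n(y)-p_n^*(y)|\longrightarrow0. \tag{1}$$

The oracle and the predictor use the same $A$. On the efficient runs constructed below, this $A$ is trained on all but $o(n)$ of the examples preceding trial $n$. Before the first training we take $A=0$.

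## 4 Array Confidence Machine

Put $r:=k^2$. By Wielandt's bound, $T$ is irreducible and aperiodic if and only if all entries of $T^r$ are positive. Call $T$ *$\kappa$-mixing* if they are all at least $\kappa$, and write $\kappa':=\kappa^2/4$.

A *$(\kappa,m)$-test* occupies $m$ consecutive pieces of $2r$ trials each. In each piece we record the pair of states at its $r$th and $2r$th trials. The test is *passed* if every pair in $S^2$ is recorded at least $\kappa^2m/2$ times. By the Hoeffding–Azuma inequality, whatever the past, the quantity

$$\psi(\kappa,m):=k^2\exp(-\kappa^4m/8) \tag{2}$$

bounds the probability that a $\kappa$-mixing chain fails. It also bounds the probability that a chain which is not $\kappa'$-mixing passes.

The *Array Confidence Machine* (ACM) has parameters $\kappa$, $g$ and $j_0$, and works in epochs $j=j_0,j_0+1,\ldots$. At the beginning of an epoch it trains $A$ on all examples seen since it was started. Epoch $j$ consists of a $(\kappa,j^2)$-test followed by $j$ *rows*. A row consists of $j^3$ trials called *cells*, followed by a *gap* of $j^2$ trials. Cell $(i,c)$, in row $i$ and column $c$, is *active* if $i>\sqrt j$ and $c\le j^3-g$.

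Suppose that trial $n$ is cell $(i,c)$, and let $a:=s(z_{n-1})$. Let $R$ be the set of rows $m\le i$ in which the cell $(m,c)$ is immediately preceded by state $a$. For $m\in R$, let $\alpha_m$ be the value of $A(a,\cdot)$ on the example in that cell, using $(x_n,y)$ for $m=i$. If the test was passed and the cell is active, the ACM outputs

$$p_n(y):=\frac{\#\{m\in R\mid\alpha_m>\alpha_i\}+\tau_n\,\#\{m\in R\mid\alpha_m=\alpha_i\}}{\#R}. \tag{3}$$

At all other trials it is *idle*, meaning that $p_n(y):=\tau_n$.

The final predictor begins by tossing a coin that shows tails with probability $\eta/2$.

- On heads, it runs tests with decreasing values of $\kappa$ until one is passed, and then starts a suitable ACM.
- On tails, it runs a *compensator*, whose deviation from $U^\infty$ cancels that of the first procedure under all stationary visibly Markov distributions simultaneously.

The parameters and the compensator are specified in the Appendix.

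**Theorem 1** *For every $\eta\in(0,1)$, state map and learning algorithm, this predictor has the following properties.*

*(a) It is exactly valid under every stationary visibly Markov distribution.*

*(b) Under every visibly Markov distribution with $T$ irreducible and aperiodic, it is efficient on an event of probability at least $1-\eta$.*

*(c) Under every visibly Markov distribution, stationary or not, and for every Borel set $E\subseteq[0,1]^\infty$,*
$$\mathbb P\bigl((p_1,p_2,\ldots)\in E\mid\text{heads}\bigr)\le(1+\eta)\,U^\infty(E).$$

Part (a) includes reducible, periodic and arbitrarily slowly mixing chains. Exact validity is preserved by mixtures, so for Borel $\mathbf Z$ it also includes all exchangeable distributions. Part (c) is the guarantee available to a user who has looked at the coin.

## 5 Necessity of stationarity and of $\eta>0$

In this section there are no objects and $\mathbf Y=S=\{0,1\}$. Let $P_{\alpha,\beta}$ be the stationary chain with $T(0,1)=\alpha$ and $T(1,0)=\beta$.

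**Theorem 2** *Fix $\delta$ and a non-empty open set $\Theta\subseteq(0,1)^2$.*

*(a) Suppose that a predictor is exactly valid at level $\delta$ for all $(\alpha,\beta)\in\Theta$ and both values of $y_1$. Then $\mathrm{err}_n$ and $y_n$ are independent under $P_{\alpha,\beta}$, for all $n$ and all $(\alpha,\beta)\in(0,1)^2$.*

*(b) Suppose only that it is exactly valid at level $\delta$ under $P_{\alpha,\beta}$ for all $(\alpha,\beta)\in\Theta$. Then, for Lebesgue-almost all $(\alpha,\beta)\in(0,1)^2$,*
$$\liminf_{N\to\infty}\frac1N\sum_{n\le N}\mathbb P_{\alpha,\beta}(\mathrm{err}_n=1,\ y_n=0)>0. \tag{4}$$

On i.i.d. data, part (a) says that each label is excluded with probability $\delta$, however common or rare it is.

To interpret part (b), take $A(a,y):=y$ and $\delta<\min(\alpha,1-\beta)$. On the label $0$ the oracle's p-value is at least $\min(\alpha,1-\beta)$. Almost sure efficiency would therefore make the limit in (4) zero. So Theorem 1 is false for $\eta=0$.

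## 6 Hidden states

In a *hidden Markov distribution with $d$ states*, an unobserved stationary Markov chain $h_1,h_2,\ldots$ takes $d$ values. Given this chain, the examples are independent and $z_n$ has distribution $Q_{h_n}$.

**Theorem 3** *Let a predictor be exactly valid at level $\delta$ under all hidden Markov distributions with $d$ states. Let $Q$ be a distribution in $\mathbf Z$, and let $f:\mathbf Z\to[-1,1]$ have mean zero and positive variance under $Q$. The following hold under $Q^\infty$.*

*(a) If $d=2$,*
$$\limsup_{n\to\infty}\frac1n\sum_{t\le n}\operatorname{Corr}(\mathrm{err}_t,f(z_t))\le\frac{\sqrt\pi}{2}.$$

*(b) If $d=4$, then for all $n$,*
$$\sum_{t\le n}\operatorname{Cov}(\mathrm{err}_t,f(z_t))^2\le8\sqrt n+5.$$

The proof uses only transition matrices arbitrarily close to the uniform one and distributions $Q_h$ arbitrarily close to $Q$. Assuming fast mixing therefore does not help. Part (b) needs only that any four errors be independent with probability $\delta$ each.

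To interpret (a), take a fixed $A(z)$ with a continuous distribution under $Q$, and let $f$ be the oracle's centred error indicator. The predictor's and the oracle's error indicators differ with probability $2\delta(1-\delta)(1-\operatorname{Corr})$. With $\delta=1/2$, this rules out an analogue of Theorem 1 for any $\eta<0.056$.

**Corollary 1** *In case (b), suppose that $\mathbf Y$ is finite and $Q(y\mid x)>0$ for all $x$ and $y$. Then*
$$\frac1n\sum_{t\le n}\mathbb E\,\#\Gamma_t\longrightarrow(1-\delta)\,\#\mathbf Y .$$

This is the expected size of the regions of a predictor that is always idle. To obtain the corollary, note that $\mathbb E\,\#\Gamma_t=\mathbb E[(1-\mathrm{err}_t)/Q(y_t\mid x_t)]$ and that $1/Q(y\mid x)$ has mean $\#\mathbf Y$. Then apply (b) to centred and rescaled truncations of this integrable function.

## 7 Relations to other approaches

### Exact methods

On-line compression models [16, 17] give independent errors by conditioning on a sufficient statistic. Formula (3) is the Mondrian p-value of [17], applied down a column. The Markov model of [16] has a summary that determines the last state. Theorem 2(a) shows that the resulting limitation applies to every exactly valid predictor for that model.

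Nettasinghe et al. [12] use the block permutations of Diaconis and Freedman [7] to predict one batch of labels in a hidden Markov model. The states are observed in their training data, so in our terminology their model is visibly Markov. Their guarantee concerns the coverage of that batch.

### Approximate methods

Coverage bounds under weak dependence are proved in [2, 3, 13], and Markov processes are treated in [5]. Gibbs and Candès [8] control the frequency of errors on arbitrary sequences. These results do not give the exact joint distribution of the errors, and Theorems 2 and 3 do not conflict with them.

### Sources of the techniques

In statistical language, we are studying similar tests that do not arise from conditioning on a sufficient statistic. Such tests were constructed for exponential families by Wijsman [18], and Linnik [10] used analytic continuation in the parameters to rule similar tests out. Theorem 2(a) is close in spirit to an impossibility result of Crank and Fill [4] on exact sampling.

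Lemma 1 collects standard facts [1, 6, 7]. Separating blocks by gaps goes back to Bernstein, and switching paths where they meet to Karlin and McGregor [9]. The independence of sequential ranks is the time-reversal argument of [14].

## 8 Conclusion

Exactly independent errors and efficient prediction are compatible for serially dependent data when the sequence is stationary and its finite state is visible. Neither stationarity nor visibility can be dropped, and an arbitrarily small probability of inefficiency must be accepted.

Theorem 1 is an existence result. Its constants are large, and we know no efficient way to compute the compensator. The following questions remain open.

1. Can one have exact validity with the upper limit of the average in (1) at most $\eta$ almost surely?
2. Does Corollary 1 hold with two or three hidden states?
3. Does Theorem 1 extend to countably many visible states?

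## Appendix: Proofs

### Proof of Theorem 1

The idea is as follows. Useful p-values cannot be nearly independent of the current sufficient statistic, because it determines the current state. They can be nearly independent of the sufficient statistic $g$ trials later, and Lemma 2 proves this for the ACM. If the ACM ignores the first $g$ examples, stationarity lets us shift it $g$ trials into the past without changing the distribution of its output. The later statistic is then already observed, and Lemma 3 uses it to cancel the remaining discrepancy.

The *density* of a predictor at trial $n$ is the density of $(p_1,\ldots,p_n)$ for fixed data. All densities below are step functions, which we take to be constant on half-open boxes.

Let $I=(m,n]$ be a stretch of trials, with $m\ge1$. Regard each example $z_t$, $t\in I$, as an edge from $s(z_{t-1})$ to $s(z_t)$. A *rearrangement* of $I$ is a permutation of these edges that again forms a walk starting at $s(z_m)$. Counting degrees shows that this walk ends at $s(z_n)$. For a function $F$ of the data, let $\operatorname{Av}_IF$ be its average over all rearrangements of $I$.

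**Lemma 1** *(i) Under a visibly Markov distribution, a bounded function $F(z_1,\ldots,z_n)$ and $\operatorname{Av}_IF$ have the same conditional expectation given $z_1,\ldots,z_m$.*

*(ii) If $I\subseteq J$, then $\operatorname{Av}_J\operatorname{Av}_I=\operatorname{Av}_J$.*

*(iii) Let $N$ be the matrix of transition counts in $I$. Let $\hat T$ be $N$ with its rows normalised, zero rows being replaced by uniform ones. A uniformly random rearrangement can be generated in two steps. First run the chain $\hat T$ from $s(z_m)$, conditioned on having counts $N$. Then allot the edges of each type $(a,b)$ at random to the positions of that type. The conditioning event has probability at least $(\#I+1)^{-k(k+1)}$.*

**Proof** The conditional distribution of the edges is the permutation-invariant measure $(\sum_a\delta_a\otimes Q_a)^{\otimes\#I}$, restricted to walks starting at $s(z_m)$. This gives (i). The rearrangements of $J$ split into classes that differ only by rearranging $I$, which gives (ii). The first claim in (iii) holds because state paths with the same start and counts are equiprobable.

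For the last claim, let $n_a$ be the number of exits from $a$. For each $a$ with $n_a>0$, draw a list of $n_a$ independent successors from $\hat T(a,\cdot)$. The list has its most likely composition, $N(a,\cdot)$, with probability at least $(n_a+1)^{-k}$. Given this, its last entry is the observed last exit from $a$ with probability at least $1/n_a$.

Suppose this happens for all $a$, and follow the lists from $s(z_m)$. The walk can halt only at $s(z_n)$, after using all edges into that state. If another state had an unused exit, its last exit would be unused. Following last exits from there would produce an unused edge into $s(z_n)$. So the walk exhausts the lists and has counts $N$. ∎

**Lemma 2** *Let $\kappa,\gamma\in(0,1]$ and*
$$g=g(\kappa,\gamma):=r\bigl\lceil192/(\gamma\kappa^4)\bigr\rceil .$$
*There is $j_0$, depending only on $k,\kappa,\gamma$, with the following property. If the ACM is started after trial $m\ge1$, the density $L$ of its p-values up to trial $n$ satisfies*
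$$\operatorname{Av}_{(m,n+g]}L\le1+\gamma$$
*for all $n>m$, all data and all p-values.*

**Proof** Idle trials contribute the factor 1 to $L$. By Lemma 1(ii), we may therefore assume that trial $n$ is an active cell $(i,t)$.

The density $L$ is a product with one factor for each epoch. Again by Lemma 1(ii), we may average over the epochs separately, from the last to the first. While we average over one epoch, its function $A$ is fixed. Two kinds of stretch $I$ occur.

- In the *complete case*, $I$ is the whole of epoch $j$. Put $\gamma^*:=0$.
- In the *incomplete case*, $I$ runs from the beginning of epoch $j$ to cell $(i,t+g)$. Put $\gamma^*:=\gamma/2$.

Generate a rearrangement of $I$ as in Lemma 1(iii). In this proof we write $T$ for $\hat T$, $\mathbb P$ for the distribution of the unconditioned chain, and $\mathcal N$ for the event that its counts are $N$.

Let $q$ be the vector of the numbers (3), computed with the true labels at all cells, active or not. In the incomplete case we stop at cell $(i,t)$. Let $f(q)$ be the sub-probability density of $q$ on the event that $\mathcal N$ holds and the epoch's test is passed. We will show that, for large $j$,

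$$f(q)\le(1+\gamma^*)\int f+Ce^{-c_0\sqrt j}. \tag{5}$$

Here and below, $C$ and $c_0>0$ depend only on $k,\kappa,\gamma$.

This suffices. The epoch's factor is 1 if the test fails, and is otherwise a marginal of the density of $q$. Its average is therefore at most

$$\frac{\mathbb P(\mathcal N,\text{ test fails})+\sup f}{\mathbb P(\mathcal N)}\le1+\gamma^*+\rho_j,\qquad \rho_j:=Cj^{4k(k+1)}e^{-c_0\sqrt j},$$

where we used $\#I=O(j^4)$. Only one epoch is incomplete and $\sum_j\rho_j<\infty$. So the product of these bounds is at most $1+\gamma$ when $j_0$ is large.

*Step 1: decomposition.* Let $h\le j$ be the number of gaps in $I$. Let $e=(e_1,\ldots,e_h)$ be the states just before the gaps, and $a=(a_2,\ldots,a_{h+1})$ the states at their ends. Row $m$ starts from $a_m$, where $a_1$ is the state at the end of the test. Let $\xi$ consist of the matrices $N_c$ of transition counts in the columns $c$. In the incomplete case $\xi$ also includes the final state $e^*$ of row $i$.

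By the Markov property,

$$f(q)=\sum_\omega\mathbb P(\omega)\sum_{a,\xi,N'}\ \sum_e\varphi(\xi,e,q)\,\nu_e(N',a). \tag{6}$$

The notation is as follows.

- $\omega$ ranges over the state paths in the test that pass it.
- $\nu_e(N',a)$ is the probability that $h$ independent chains of $j^2$ steps, started at $e$, have total counts $N'$ and end at $a$.
- $\varphi$ is the probability of $(\xi,e)$ when the rows are independent chains started at the $a_m$, multiplied by the conditional density of $q$.
- The middle sum is restricted to terms whose counts add up to $N$.

*Step 2: the columns.* Put $\Phi(\xi,q):=\sum_e\varphi(\xi,e,q)$. Let $W(\xi)$ be the product over the columns of the multinomial probabilities of $N_c$ given its row sums. Set $W(\xi):=0$ unless these row sums match the states left by the preceding column, or the starting states for the first column. In the incomplete case one copy of $e^*$ is removed after column $t+g$. Summing over the columns from last to first gives $\sum_\xi W(\xi)\le k$, the factor $k$ coming from $e^*$.

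In the incomplete case let $M:=T_{t+1}\cdots T_{t+g}$, where $T_c$ is $N_c$ with its rows normalised as in Lemma 1(iii). We claim that

$$\begin{aligned}
&\Phi(\xi,q)=W(\xi)&&\text{(complete case)},\\
&W(\xi)\min_bM(b,e^*)\le\Phi(\xi,q)\le W(\xi)\max_bM(b,e^*)&&\text{(incomplete case)}.
\end{aligned} \tag{7}$$

The distribution of the sets of examples allotted to the columns depends only on $\xi$. Condition on these sets, and generate the array column by column. Given the earlier columns, the counts in column $c$ equal $N_c$ with the probability appearing in $W$. Given also these counts, the edges leaving each state are assigned in uniformly random order to the rows currently in that state.

In a uniformly random ordering of a bag, the randomised rank of the last element is uniform. Given that element, the others are again in uniformly random order. By induction, the sequential ranks (3) are independent and uniform, and all but the last are independent of the last element.

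Hence the coordinates of $q$ in each column are independent and uniform given the earlier columns. This proves (7) in the complete case.

In the incomplete case, $q$ has no coordinates from row $i$ in columns $t+1,\ldots,t+g$. As row $i$ is the last row, it moves through these columns according to $T_{t+1},\ldots,T_{t+g}$, independently of the other rows' ranks. So $\Phi/W$ is a convex combination of the numbers $M(b,e^*)$. This completes the proof of (7).

In particular, $\Phi\le W$ in both cases.

*Step 3: slow chains.* Suppose that $T$ is not $\kappa'$-mixing. There are at most $k^j$ vectors $a$, so (2), (6) and (7) give $f(q)\le k^{j+1}\psi(\kappa,j^2)$. This implies (5).

From now on $T$ is $\kappa'$-mixing. Its stationary distribution $\pi$ then satisfies

$$\pi(b)\ge\kappa',\qquad |T^u(b',b)-\pi(b)|\le(1-\kappa')^{\lfloor u/r\rfloor}. \tag{8}$$

*Step 4: the gaps.* Two independent copies of the chain fail to meet within $j^2$ steps with probability at most $(1-\kappa')^{\lfloor j^2/r\rfloor}$. If two gap paths meet, exchange their parts before the first meeting. This bijection swaps their starting states. It preserves the probability, the end states and the total counts.

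Let $\bar e$ be $e$ sorted in a fixed order. Sorting takes at most $j$ transpositions, so

$$\|\nu_e-\nu_{\bar e}\|_1\le2j(1-\kappa')^{\lfloor j^2/r\rfloor}.$$

The vector $\bar e$ is determined by $\xi$. Replacing $\nu_e$ by $\nu_{\bar e}$ in (6) therefore gives

$$f^\circ(q):=\sum_\omega\mathbb P(\omega)\sum_{a,\xi,N'}\Phi(\xi,q)\,\nu_{\bar e}(N',a),$$

and

$$\sup|f-f^\circ|\le2jk^{j+1}(1-\kappa')^{\lfloor j^2/r\rfloor}.$$

It remains to prove (5) for $f^\circ$. In the complete case this is immediate, since $f^\circ$ is constant by (7).

*Step 5: the unfinished row.* Call $\xi$ *regular* if every entry of $T_{t+1},\ldots,T_{t+g}$ is within $\gamma\kappa'/(12gk)$ of the corresponding entry of $T$. For regular $\xi$, the entries of $M$ and $T^g$ differ by at most $\gamma\kappa'/12$. By (8) and the choice of $g$, we also have $|T^g(b,e^*)-\pi(e^*)|\le\gamma\kappa'/12$. Thus $M(b,e^*)/\pi(e^*)$ lies in $[1-\gamma/6,\,1+\gamma/6]$, and (7) yields

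$$\Phi(\xi,q)\le(1+\gamma/2)\int\Phi(\xi,q')\,dq'.$$

The regular terms therefore contribute at most $(1+\gamma/2)\int f^\circ$ to $f^\circ(q)$.

For the other terms we use $\Phi\le W$. By (8), for large $j$,

$$\sum_{N'}\nu_{\bar e}(N',a)=\prod_{m<i}T^{j^2}(\bar e_m,a_{m+1})\le2\prod_{m<i}\pi(a_{m+1}).$$

So these terms contribute at most $2k$ times the largest probability of irregularity for $i$ independent rows of which all but the first start from $\pi$. In each column, the transitions of those $i-1$ rows are i.i.d. with distribution $\pi(b)T(b,b')$. Since $i>\sqrt j$ and $\pi\ge\kappa'$, Hoeffding's inequality bounds this probability by $Ce^{-c_0\sqrt j}$. This proves (5). ∎

Write $\operatorname{Av}_n:=\operatorname{Av}_{(1,n]}$, which is the identity for $n\le1$, and put $\varepsilon:=\eta/2$.

**Lemma 3** *Let a predictor have densities $L_n$. Suppose that there are bounded real functions $\tilde L_n(z_1,\ldots,z_n;p_1,\ldots,p_n)$, with $\tilde L_0=1$, such that:*

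1. *$\int\tilde L_n\,dp_n=\tilde L_{n-1}$;*
2. *$\mathbb E_P\tilde L_n=\mathbb E_PL_n$ for all p-values and all stationary visibly Markov $P$;*
3. *$\operatorname{Av}_n\tilde L_n\le1+\varepsilon$.*

*Then there is a second predictor, the compensator, such that using the first with probability $1-\varepsilon$ and the second with probability $\varepsilon$ is exactly valid under all these $P$.*

**Proof** Define

$$D_n:=\frac{1-(1-\varepsilon)\operatorname{Av}_n\tilde L_n}{\varepsilon}.$$

Then $D_0=1$, and $D_n\ge\varepsilon$ by condition 3. Condition 1 and Lemma 1(ii) give $\int D_n\,dp_n=\operatorname{Av}_nD_{n-1}$. Hence

$$K_n:=D_n/\operatorname{Av}_nD_{n-1}$$

is a probability density in $p_n$. The compensator's $p_n(y)$ is the $\tau_n$-quantile of $K_n$, evaluated at its own earlier p-values and with $z_n=(x_n,y)$.

The compensator has density $\Lambda_n=K_1\cdots K_n$. Since $K_n$ is invariant under rearrangements of $(1,n]$, induction gives

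$$\operatorname{Av}_n\Lambda_n=K_n\operatorname{Av}_n\operatorname{Av}_{n-1}\Lambda_{n-1}=K_n\operatorname{Av}_nD_{n-1}=D_n.$$

By Lemma 1(i) and condition 2, the p-values of the mixture have unconditional density

$$(1-\varepsilon)\mathbb E_PL_n+\varepsilon\,\mathbb E_PD_n=1.\qquad∎$$

**The procedure used on heads.** For $l\ge1$ and a large integer $B$, put

$$\kappa_l:=4\cdot2^{-2^l},\qquad\gamma_l:=\varepsilon2^{-l-1},\qquad g_l:=g(\kappa_{l+1},\gamma_l),\qquad m_l:=B^{2^l}.$$

Note that $\kappa_{l+1}=\kappa_l'$. *Stage* $l$ consists of $g_{l+1}$ unused trials followed by a $(\kappa_l,m_l)$-test. The stages are consecutive, and $b_l$ denotes the last trial of stage $l$.

The procedure is idle until a test is passed. If this first happens at stage $l$, it starts the ACM supplied by Lemma 2 for $(\kappa_{l+1},\gamma_l)$.

We have

$$\psi_l:=\psi(\kappa_l,m_l)=k^2\exp\bigl(-32(B/16)^{2^l}\bigr).$$

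For large $B$ we also have $b_{l+1}<B^{2^{l+2}}$ for all $l$. So we can choose $B$ such that

$$\sum_l(b_{l+1}+1)^{k(k+1)}(\psi_l+\psi_{l+1})\le\varepsilon/2. \tag{9}$$

Let $E_l$ be the event that the data in stage $l$ pass its test, whether or not an earlier test was passed, and let $E_0:=\emptyset$. Put

$$F_l:=E_l\setminus(E_1\cup\dots\cup E_{l-1}),\qquad H_l:=E_l\setminus E_{l-1}\supseteq F_l.$$

For $n>b_l$, let $1+\Delta_l$ be the density of $p_{b_l+1},\ldots,p_n$ for the $l$th ACM started after trial $b_l$. The procedure has density

$$L_n=1+\sum_{l:\,b_l<n}\mathbb I_{F_l}\Delta_l. \tag{10}$$

**Proof of (a).** The function $\mathbb I_{H_l}\Delta_l$ does not involve the first $g_l$ examples. Let $\sigma_l$ be the operation that replaces each data argument $z_t$ by $z_{t-g_l}$, leaving the p-value arguments unchanged. Define

$$\tilde L_n:=1+\sum_{l:\,b_l<n}\sigma_l(\mathbb I_{H_l}\Delta_l)-\sum_{l:\,b_l<n}(\mathbb I_{H_l}-\mathbb I_{F_l})\Delta_l. \tag{11}$$

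Condition 1 of Lemma 3 holds term by term. Condition 2 follows from (10) and stationarity.

For condition 3, first average the $l$th term of the first sum over $(b_l-g_l,n]$. This leaves the shifted indicator unchanged, so the average is at most $\gamma_l$ by Lemma 2. By Lemma 1(ii), the first sum contributes at most $\varepsilon/2$ to $\operatorname{Av}_n\tilde L_n$.

Since $\Delta_l\ge-1$, the last sum in (11), taken with its minus sign, is at most

$$\sum_{l:\,b_l<n}(\mathbb I_{H_l}-\mathbb I_{F_l})\le\sum_{l:\,b_{l+1}<n}\mathbb I_{E_l\setminus E_{l+1}}.$$

The inequality holds because every run of passed tests after the first is preceded by the end of another run.

Any transition matrix either is or is not $\kappa_{l+1}$-mixing. In both cases, (2) shows that $E_l\setminus E_{l+1}$ has probability at most $\psi_l+\psi_{l+1}$. By Lemma 1(iii),

$$\operatorname{Av}_{b_{l+1}}\mathbb I_{E_l\setminus E_{l+1}}\le(b_{l+1}+1)^{k(k+1)}(\psi_l+\psi_{l+1}).$$

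By (9) and Lemma 1(ii), the last sum therefore also contributes at most $\varepsilon/2$. Lemma 3 now gives (a).

**Proof of (c).** By Lemmas 1(i) and 2, $\mathbb E(\Delta_l\mid z_1,\ldots,z_{b_l})\le\gamma_l$. Hence $\mathbb EL_n\le1+\eta$ by (10). The resulting inequality for cylinder sets extends to all Borel sets.

**Proof of (b).** The matrix $T$ is $\kappa_l$-mixing for all large $l$, so some test is passed almost surely. The probability that some test $l$ is passed although $T$ is not $\kappa_{l+1}$-mixing is at most $\sum_l\psi_l\le\varepsilon$. So, with probability at least $1-\eta$, the coin shows heads and we start an ACM with a parameter $\kappa$ for which $T$ is $\kappa$-mixing. It remains to show that such an ACM is efficient almost surely.

Condition on the data before epoch $j$, with $j$ large. The epoch's test fails with probability at most $\psi(\kappa,j^2)$.

Fix a column and a state $a$. Each cell in this column is preceded by $a$ with probability at least $\kappa$, conditionally on the data up to the previous cell in the column. Hence, except with probability $e^{-c_0\sqrt j}$, this happens in at least $\kappa\lfloor\sqrt j\rfloor/2$ of the first $\lfloor\sqrt j\rfloor$ rows.

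The examples in the cells preceded by $a$ are the initial terms of an i.i.d. sequence with distribution $Q_a$. An empirical distribution function based on $m$ i.i.d. terms is uniformly within $u$ of the true one, except with probability $2e^{-2mu^2}$ [11]. Apply this to $A(a,\cdot)$ with $u=j^{-1/8}$ and every $m$ between $\kappa\lfloor\sqrt j\rfloor/2$ and $j$.

The exceptional probabilities have a finite sum over all columns, states and epochs. By the Borel–Cantelli lemma, almost surely

$$\sup_y|p_n(y)-p_n^*(y)|=O(j^{-1/8})$$

at all active cells of all sufficiently late epochs $j$.

Epoch $j$ has length of order $j^4$, which is a vanishing fraction of the time elapsed. A fraction $1-O(j^{-1/2})$ of its trials are active. This proves (1), and also the claim in §3 about the training data. ∎

### Proof of Theorem 2

The idea is that exact validity is an algebraic identity in $(\alpha,\beta)$, so it remains true for parameters that are not probabilities.

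Let $G$ be a function of $\mathrm{err}_1,\ldots,\mathrm{err}_n$, and let $\bar G$ be its mean under independent Bernoulli trials. Write $\mathbb E_a$ for expectation given $y_1=a$. Then $\mathbb E_aG$ is a polynomial in $(\alpha,\beta)$. The stationary expectation is

$$\mathbb EG=\pi_0\mathbb E_0G+\pi_1\mathbb E_1G,\qquad(\pi_0,\pi_1):=\frac{(\beta,\alpha)}{\alpha+\beta}.$$

An identity $\mathbb E_aG=\bar G$ or $\mathbb EG=\bar G$ on $\Theta$ therefore extends to all real parameters with $\alpha+\beta\ne0$.

For $(\alpha,\beta)\in(0,1)^2$, put $\lambda:=1-\alpha-\beta$ and $u(y):=y-\pi_1$. When $\lambda\ne0$, consider the parameters

$$(\alpha',\beta'):=(-\beta/\lambda,\,-\alpha/\lambda).$$

Direct calculation shows that they define a signed version of Doob's transform:

$$T'(a,b)=\frac{T(a,b)\,u(b)}{\lambda\,u(a)},\qquad\pi'_a=\frac{\pi_a\,u(a)^2}{\pi_0\pi_1}.$$

The factors $u$ telescope along a path. So validity for a fixed start, applied at $(\alpha',\beta')$, says that

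$$\mathbb E_a[G\,u(y_n)]=\bar G\,u(a)\,\lambda^{n-1}. \tag{12}$$

Validity for the stationary start says that

$$\mathbb E[G\,u(y_1)u(y_n)]=\bar G\,\pi_0\pi_1\,\lambda^{n-1}. \tag{13}$$

These expectations are taken at $(\alpha,\beta)$. Both formulas extend to $\lambda=0$ by continuity.

For (a), take $G=\mathrm{err}_n$ and average (12) with respect to $\pi$. This gives $\mathbb E[\mathrm{err}_nu(y_n)]=0$, and uncorrelated binary variables are independent.

For (b), suppose that the lower limit in (4) is zero on a set of positive measure, and fix $(\alpha,\beta)$ in this set. Let $G$ depend on the first $m$ errors. For $n>m$, apply (13) to $G\,\mathrm{err}_n$. Since

$$\mathrm{err}_nu(y_n)=\pi_0\,\mathrm{err}_n-\mathbb I_{\mathrm{err}_n=1,\,y_n=0}$$

and $|\lambda|<1$, we obtain

$$\pi_0\,\mathbb E[G\,u(y_1)\,\mathrm{err}_n]-\mathbb E[G\,u(y_1)\,\mathbb I_{\mathrm{err}_n=1,\,y_n=0}]\longrightarrow0.$$

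Average over $n\le N$, and let $N\to\infty$ along a subsequence realising the lower limit. The second term vanishes. The frequency of errors tends to $\delta$ almost surely, so $\mathbb E[Gu(y_1)]=0$. Equivalently, $\mathbb E_0G=\mathbb E_1G$.

This polynomial identity holds on a set of positive measure, and hence everywhere. The predictor is thus exactly valid at level $\delta$ for both values of $y_1$. By (a), every term in (4) equals $\delta\pi_0>0$, a contradiction. ∎

### Proof of Theorem 3

We first show that the errors must be uncorrelated with all empirical autocorrelations of order $d$. Fix $n$. Put $f_t:=f(z_t)$ for $1\le t\le n$ and $f_t:=0$ otherwise. Expectations are under $Q^\infty$.

**Lemma 4** *Let $G$ be a function of the first $n$ errors whose expectation is the same under all hidden Markov distributions with $d$ states. Then, for all integers $t_1<\dots<t_d$,*

$$\mathbb E\Bigl[G\sum_{v\in\mathbb Z}f_{t_1+v}\cdots f_{t_d+v}\Bigr]=0.$$

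**Proof** Let the hidden chain be a random walk on $\mathbb Z/d\mathbb Z$ with a uniform start and step distribution $\mu$. Let $dQ_h=(1+u_hf)\,dQ$. The likelihood ratio of the first $n$ examples with respect to $Q^n$ is

$$\Lambda=\mathbb E_{\rm hidden}\prod_{t\le n}(1+u_{h_t}f_t).$$

Thus $\mathbb E[G\Lambda]$ is a polynomial in $(u,\mu)$. It is constant for small real $u$ and nearly uniform $\mu$. Hence it is constant for all complex $u$ and $\mu$ with $\sum_h\mu(h)=1$.

Let $\zeta:=e^{2\pi i/d}$ and $u_h:=x\zeta^h$, and put $\lambda_b:=\sum_h\mu(h)\zeta^{bh}$. The vector $(\lambda_1,\ldots,\lambda_{d-1})$ ranges over all of $\mathbb C^{d-1}$. Since $\zeta^d=1$ and the increments of the walk are independent, the coefficient of $x^d$ in $\Lambda$ is

$$\sum_{t_1<\dots<t_d}\lambda_{d-1}^{\,t_2-t_1}\,\lambda_{d-2}^{\,t_3-t_2}\cdots\lambda_1^{\,t_d-t_{d-1}}\;f_{t_1}\cdots f_{t_d}.$$

Its product with $G$ has expectation zero. Comparing the coefficients of the monomials in the $\lambda_b$ proves the lemma. ∎

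Put $e_t:=\mathrm{err}_t-\delta$.

**Proof of (a).** Let $\sigma^2$ be the variance of $f$. Put

$$\hat f(\theta):=n^{-1/2}\sum_{t\le n}f_te^{it\theta},$$

and define $\hat e$ in the same way. By Lemma 4 with $d=2$, the sum of the terms of $|\hat f(\theta)|^2$ at each non-zero lag has conditional mean zero given the errors.

The predictor is also exactly valid at level $\delta$ under all i.i.d. distributions. Differentiating at $x=0$ along the family $(1+x(f^2-\sigma^2))\,dQ$ shows that $\sum_{t\le n}(f_t^2-\sigma^2)$ has conditional mean zero too. Therefore, for every $\theta$,

$$\mathbb E\bigl(|\hat f(\theta)|^2\bigm|\mathrm{err}_1,\ldots,\mathrm{err}_n\bigr)=\sigma^2.$$

Parseval's identity and the conditional Cauchy–Schwarz inequality now give

$$\frac1n\sum_{t\le n}\mathbb E\,e_tf_t\le\frac1{2\pi}\int_0^{2\pi}\mathbb E\,|\hat e(\theta)|\,|\hat f(\theta)|\,d\theta\le\frac\sigma{2\pi}\int_0^{2\pi}\mathbb E\,|\hat e(\theta)|\,d\theta .$$

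For $\theta\notin\pi\mathbb Z$, the central limit theorem shows that $\hat e(\theta)$ converges in distribution to a circular complex Gaussian variable with second absolute moment $\delta(1-\delta)$. The second moments of $\hat e(\theta)$ are constant, so

$$\mathbb E|\hat e(\theta)|\to\frac{\sqrt\pi}2\sqrt{\delta(1-\delta)}.$$

Dominated convergence completes the proof.

**Proof of (b).** Put $c_t:=\mathbb E\,e_tf_t$ and $V:=\sum_{t\le n}c_t^2$. For $|v|<n$, consider the $n$ numbers $c_te_tf_{t+v}$. Let $S_m(v)$ be the sum of their $m$th powers, and let $R(v)$ be their fourth elementary symmetric polynomial.

Apply Lemma 4 with $d=4$ and $G=e_{t_1}e_{t_2}e_{t_3}e_{t_4}$, multiply by $c_{t_1}c_{t_2}c_{t_3}c_{t_4}$, and sum over $1\le t_1<\dots<t_4\le n$. This gives

$$\sum_{|v|<n}\mathbb E\,R(v)=0. \tag{14}$$

Newton's identities give

$$24R=S_1^4-6S_1^2S_2+3S_2^2+8S_1S_3-6S_4.$$

Here $S_2\le V$, $S_4\le S_2^2$, and $8|S_1S_3|\le8|S_1|V^{3/2}\le4S_1^2V+4V^2$. Hence

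$$24R\ge S_1^4-10S_1^2V-7V^2=(S_1^2-5V)^2-32V^2.$$

Substitute this into (14) and keep only the square with $v=0$. We obtain

$$\mathbb E\bigl(S_1(0)^2-5V\bigr)^2\le64nV^2.$$

Since $\mathbb ES_1(0)=V$, it follows that

$$V^2\le\mathbb ES_1(0)^2\le5V+8\sqrt n\,V.$$

Thus $V\le8\sqrt n+5$. ∎
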